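\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{D_{KL}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\w}{\mathbf{w}}

\title{On specific information gain, Kullback-Leibler divergence and entropy
production: a sharp logarithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For Lipschitz potentials on the full shift over a compact alphabet, the
specific information gain of Lopes and Mengue is the growth rate of a
Kullback-Leibler divergence, and the entropy production is computed from a
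dual potential. We attach to each continuous potential $A$ a number
$\kappa\in[0,\infty]$, which is at most
$\limsup_n(\var_1A+\dots+\var_nA)/\log n$. If $\kappa<1$, we prove that the
lower and upper divergence rates relative to any equilibrium probability lie
between $1/(1+\kappa)$ and $1/(1-\kappa)$ times the information gain. Both
formulas therefore hold when $\kappa=0$. This covers Bowen potentials,
extensible potentials, potentials with $\var_nA=o(1/n)$, and their sums. On
finite alphabets both constants are attained by generic potentials with
$\var_nA\le\kappa/n$. On such alphabets, given a nonincreasing sequence
$v_n\to0$, each formula holds for all potentials with $\var_nA\le v_n$ if and
only if $v_1+\dots+v_n=o(\log n)$.
\end{abstract}

\section{Introduction}

Our aim is to find how much regularity of a potential is needed for the
formulas of specific information gain and entropy production that Lopes and
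Mengue \cite{LM} obtained for Lipschitz potentials. The setting is the
thermodynamic formalism over a compact alphabet, or TFCA model \cite{LMMS}. In
the first part of the paper we extend these formulas and bound the error
beyond their range of validity. In the second part we show, on finite
alphabets, that the bounds are optimal.

Let us recall the objects involved. The Kullback-Leibler divergence of two
probabilities is $\D(\alpha|\beta)=\int\log\frac{d\alpha}{d\beta}\,d\alpha$ if
$\alpha\ll\beta$, and $+\infty$ otherwise. Let $M$ be a compact metric space
with at least two points and $\nu$ an {\it a priori} probability on $M$ with
full support. The space $\Omega=M^{\mathbb N}$ carries the metric
$d(x,y)=\sum_i2^{-i}d(x_i,y_i)$ and the shift $\sigma$. For a probability
$\eta$ on $\Omega$, we write $\eta_n$ for the law of $(x_1,\dots,x_n)$. A
function $F$ is \textbf{normalized} if $\int e^{F(ax)}d\nu(a)=1$ for all $x$.
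The entropy of an invariant probability $\eta$ is
\begin{equation}\label{entropy}
h^\nu(\eta)=-\sup\Big\{\int F\,d\eta\ \Big|\ F\text{ is Lipschitz and
normalized}\Big\}.
\end{equation}
For a continuous potential $A:\Omega\to\mathbb R$, the pressure is
$P(A)=\sup_\eta[\int A\,d\eta+h^\nu(\eta)]$, the supremum being over invariant
probabilities. We put
\[
I_A(\eta)=P(A)-\int A\,d\eta-h^\nu(\eta)\in[0,\infty],
\]
and call $\mu$ an \textbf{equilibrium probability} for $A$ if $I_A(\mu)=0$.

In \cite{LM} the supremum in \eqref{entropy} is identified with a
Kullback-Leibler divergence. For Lipschitz $A$ with equilibrium probability
$\mu$, the number $I_A(\eta)$ is taken there as the \textbf{specific
information gain} of $\eta$ with respect to $\mu$. By \cite[Section 5]{LM},
which relies on \cite{ACR}, it satisfies
\begin{equation}\label{gain}
\lim_{n\to\infty}\frac1n\D(\eta_n|\mu_n)=I_A(\eta)
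\qquad\text{for every invariant }\eta .
\end{equation}
Let $\bar\mu$ be the time reversal of $\mu$, so that $\bar\mu_n$ is the law of
$(x_n,\dots,x_1)$ under $\mu$. The \textbf{entropy production} is then given
by \cite[Section 6]{LM} as
\begin{equation}\label{production}
\lim_{n\to\infty}\frac1n\D(\mu_n|\bar\mu_n)=\int(A-A^-)\,d\mu ,
\end{equation}
where $A^-$ is the dual potential obtained from an involution kernel
\cite{BLT}. In particular it vanishes for symmetric potentials. For finite
alphabets these ideas go back to \cite{CFL} and \cite{JQQ}.

Formula \eqref{gain} is known under several weaker hypotheses. It holds for
absolutely summable interactions \cite[Chapter 15]{Ge}. On finite alphabets it
holds under Bowen's condition \cite{Bo}, and for the extensible potentials of
Makhmudov and Verbitskiy \cite{MV}; see also \cite{KLR} and \cite{PS}. Under
each of these hypotheses, changing one letter changes all Birkhoff sums by a
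bounded amount. Without this property much less is known. When the distortion
of Birkhoff sums is $o(\log n)$, Pavlov \cite{Pa} proved uniqueness, full
support and the K-property of the equilibrium probability, in a setting that
includes finite alphabets. On the negative side, Gibbs estimates can fail for
continuous potentials \cite{Ho,Ra}, and the divergence rate of two stationary
processes need not exist \cite{Sh}.

To describe our results, write $S_nA=\sum_{i<n}A\circ\sigma^i$ and
\[
\var_nA=\sup\{A(x)-A(y)\mid x_i=y_i\text{ for }i\le n\},\qquad
\Delta_n(A)=\var_n(S_nA).
\]
For continuous $A$ we have $\Delta_n(A)\le\var_1A+\dots+\var_nA=o(n)$. In
Section \ref{secreg} we define a seminorm $\kappa(A)\in[0,\infty]$. It
vanishes on extensible potentials and satisfies
$\kappa(A)\le\limsup_n\Delta_n(A)/\log n$. Our main result is Theorem
\ref{main}. For every compact alphabet, every continuous $A$ with
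$\kappa=\kappa(A)<1$, every equilibrium probability $\mu$ and every invariant
$\eta$, it gives
\begin{equation}\label{bounds}
\frac{I_A(\eta)}{1+\kappa}\le\liminf_{n}\frac{\D(\eta_n|\mu_n)}n
\le\limsup_{n}\frac{\D(\eta_n|\mu_n)}n\le\frac{I_A(\eta)}{1-\kappa}.
\end{equation}
The first inequality only needs $\kappa<\infty$. Thus \eqref{gain} holds on
the vector space $\{\kappa=0\}$, which is strictly larger than the span of the
Bowen and the extensible potentials (Example \ref{exlarger}). In Section
\ref{secep} we construct a dual potential for every continuous $A$ and obtain
\eqref{production} on the same space. Symmetric potentials have zero entropy
production when $\kappa<1$, and this can fail when $\kappa=1$ (Example
\ref{exsym}).

In Section \ref{secsharp} the alphabet is finite. For $0<\kappa<1$ and a
generic potential with $\var_nA\le\kappa/n$, we prove that both outer
inequalities in \eqref{bounds} are equalities, for all ergodic $\eta$ at once.
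For these potentials the limit in \eqref{production} does not exist, although
the equilibrium probability is unique. We also prove that, for a positive
nonincreasing sequence $v_n\to0$, each of \eqref{gain} and \eqref{production}
holds for all potentials with $\var_nA\le v_n$ exactly when
\[
v_1+\dots+v_n=o(\log n).
\]
In terms of the metric, the Lipschitz hypothesis of \cite{LM} can be replaced
by $|A(x)-A(y)|=o(1/|\log d(x,y)|)$, and here $o$ cannot be replaced by $O$.
This optimality concerns classes of potentials. We do not claim that
$\kappa(A)=0$ is necessary for an individual $A$.

The proof of \eqref{bounds} does not use an eigenfunction of the Ruelle
operator. A positive continuous one need not exist even for extensible
potentials \cite{Ve}. Instead we resample a small proportion of blocks and
compare the gain of entropy with the change of energy. Modifying a measure on
a positive density of blocks is a classical way to derive Gibbs properties
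(see for example \cite{BS}). Here the proportion may be exponentially small in
the length of the block, and this produces the factors $1\pm\kappa$. The
perturbations of Section \ref{secsharp} are modelled on Hofbauer's potentials
\cite{Ho}, with a family of rare words in place of a single letter.

\section{Relations between the regularity conditions}\label{secreg}

Fix $z\in\Omega$. For a continuous potential $A$ and $w\in M^n$, let
\[
A_n(w)=S_nA(wz),\qquad Z_n(A)=\int e^{A_n}d\nu^n,\qquad
dp_n^A=\frac{e^{A_n}}{Z_n(A)}\,d\nu^n .
\]
We write $p_n$ when $A$ is understood, and $\|\cdot\|$ for the supremum norm.
We use two known facts:
\begin{equation}\label{facts}
-h^\nu(\eta)=\lim_n\frac{\D(\eta_n|\nu^n)}n=\sup_n\frac{\D(\eta_n|\nu^n)}n,
\qquad P(A)=\lim_n\frac{\log Z_n(A)}n .
\end{equation}
The first is proved in \cite{ACR}, and the limit is a supremum by
superadditivity. For Lipschitz $A$ the second follows from \cite{LMMS}, since
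the Ruelle operator has a positive continuous eigenfunction with eigenvalue
$e^{P(A)}$. It extends to continuous $A$ because $P$ and $\frac1n\log Z_n$ are
$1$-Lipschitz for $\|\cdot\|$. As $|S_nA(x)-A_n(x_1\dots x_n)|\le\Delta_n(A)$,
we deduce
\begin{equation}\label{reference}
\lim_n\frac1n\D(\eta_n|p_n)=I_A(\eta)\qquad\text{for every invariant }\eta .
\end{equation}
So the problem is to compare $\mu_n$ with $p_n$.

By \eqref{entropy}, $h^\nu$ is upper semicontinuous. Hence equilibrium
probabilities exist. Moreover, if $A^{(j)}\to A$ uniformly, every weak* limit
of equilibrium probabilities for $A^{(j)}$ is an equilibrium probability for
$A$. We call this the closed graph property.

For a string of $n$ blocks $\w=(w_1,\dots,w_n)\in(M^m)^n$, the interaction
energy between the blocks is
\begin{equation}\label{U}
\begin{split}
U(\w)&=A_{mn}(w_1\cdots w_n)-\sum_{j=1}^nA_m(w_j)\\
&=\sum_{j=1}^n\big[S_mA(w_j\cdots w_nz)-A_m(w_j)\big].
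\end{split}
\end{equation}
Each bracket has absolute value at most $\Delta_m(A)$.

\begin{definition}\label{defkappa}
A number $c\ge0$ is \textbf{admissible} for $A$ if there are nonnegative
numbers $r_m=o(m)$ and $e_{m,n}$, with $e_{m,n}=o(n)$ for each fixed $m$, such
that
\begin{equation}\label{admissible}
|U(\w)-U(\w')|\le k\Big(r_m+c\log\frac nk\Big)+e_{m,n}
\end{equation}
whenever $\w,\w'\in(M^m)^n$ differ in exactly $k\ge1$ blocks. We denote by
$\kappa(A)$ the infimum of the admissible numbers, with
$\inf\emptyset=\infty$.
\end{definition}

Every $c>\kappa(A)$ is admissible. Recall that $A$ satisfies \textbf{Bowen's
condition} if $\sup_n\Delta_n(A)<\infty$. Following \cite{MV}, we call $A$
\textbf{extensible} if the series
\begin{equation}\label{extensible}
\sum_{l\ge1}\big[A(y_l\cdots y_1ax)-A(y_l\cdots y_1bx)\big]
\end{equation}
converges uniformly in $x,y\in\Omega$ and $a,b\in M$. Potentials of absolutely
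summable interactions are extensible. An example is
$A(x)=\sum_lJ_l\langle x_1,x_{l+1}\rangle$, where $M$ is a sphere and
$\sum_l|J_l|<\infty$.

\begin{proposition}\label{kappa}
Let $A$ and $B$ be continuous.
\begin{enumerate}
\item $\kappa(A+B)\le\kappa(A)+\kappa(B)$, and $\kappa(tA)=|t|\kappa(A)$ for
$t\ne0$.
\item $\kappa(A)\le\limsup_n\Delta_n(A)/\log n$. In particular $\kappa(A)=0$
under Bowen's condition, and also if $\var_nA=o(1/n)$.
\item If $A$ is extensible, then $\kappa(A)=0$.
\item If $\int A\,d\eta$ is the same for all invariant $\eta$, then
$\kappa(A)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 holds because $U$ is linear in $A$.

For item 2, let $c$ exceed the upper limit. Choose $C\ge0$ with
$\Delta_\ell\le C+c\log(1+\ell)$ for all $\ell\ge0$, where $\Delta_0=0$.
Suppose that $\w$ and $\w'$ differ in $k$ blocks. Each of these contributes at
most $2\Delta_m$ to the difference of the sums \eqref{U}. The $i$-th of them
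is preceded by a maximal run of common blocks, with $\ell_i\ge0$ letters, and
this run contributes at most $\Delta_{\ell_i}$. The blocks after the last
difference contribute nothing. Since $\sum_i(1+\ell_i)\le mn$, concavity of
the logarithm gives
\[
|U(\w)-U(\w')|\le k\Big(2\Delta_m+C+c\log m+c\log\frac nk\Big).
\]

For item 3, let $\epsilon_i$ be the supremum of the absolute values of the
sums of the terms $i\le l\le N$ of \eqref{extensible}, over all $N,x,y,a,b$.
These numbers are finite and tend to $0$. Change the block $w_j$ one letter at
a time. When its $i$-th letter is changed, the sum of the first $j-1$ brackets
in \eqref{U} changes by at most $\epsilon_i$. The $j$-th bracket changes in
total by at most $2\Delta_m$, and the later ones do not change. Thus
\eqref{admissible} holds with $c=0$ and
$r_m=2\Delta_m+\epsilon_1+\dots+\epsilon_m$.

For item 4, we may assume that the common integral is $0$, since constants do
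not affect $U$. Limits of empirical measures are invariant, so
$\|S_nA\|=o(n)$. Take $c=0$, $r_m=2\|S_mA\|$ and $e_{m,n}=2\|S_{mn}A\|$.
\end{proof}

\section{Specific information gain for continuous potentials}\label{secmain}

In this section $M$ is any compact metric space. We assume neither uniqueness
nor ergodicity of the equilibrium probability.

\begin{theorem}\label{main}
Let $A$ be continuous with $\kappa=\kappa(A)<\infty$. Let $\mu$ be an
equilibrium probability for $A$ and $\eta$ an invariant probability. Then
\[
\liminf_{n\to\infty}\frac1n\D(\eta_n|\mu_n)\ge\frac{I_A(\eta)}{1+\kappa}.
\]
If $\kappa<1$, then also
\[
\limsup_{n\to\infty}\frac1n\D(\eta_n|\mu_n)\le\frac{I_A(\eta)}{1-\kappa}.
\]
In particular, \eqref{gain} holds if $\kappa(A)=0$.
\end{theorem}

We need three lemmas. Fix $c>\kappa$ and numbers $r_m$, $e_{m,n}$ as in
Definition \ref{defkappa}. Enlarging $r_m$, we assume $r_m\ge c$. Then
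\[
\omega_m(t)=t\big(r_m+c\log(1/t)\big),\qquad\omega_m(0)=0,
\]
is concave and nondecreasing on $[0,1]$. Since $h^\nu(\mu)>-\infty$,
\eqref{facts} shows that $\D(\mu_m|p_m)<\infty$ for all $m$. The first lemma
says that $\mu_m$ almost minimizes $\D(\cdot|p_m)$ among nearby probabilities.
We write $d_{TV}(q,q')=\sup_G|q(G)-q'(G)|$.

\begin{lemma}\label{resample}
For every $m$ and every probability $q'$ on $M^m$,
\[
\D(\mu_m|p_m)\le\D(q'|p_m)+\omega_m\big(d_{TV}(\mu_m,q')\big).
\]
\end{lemma}

\begin{proof}
Put $q=\mu_m$, $p=p_m$ and $t=d_{TV}(q,q')$. We may assume
$\D(q'|p)<\infty$. A maximal coupling gives a probability kernel $K$ on $M^m$
which sends $q$ to $q'$, and which changes a $q$-distributed input with
probability $t$. Let $\w\in(M^m)^n$ have law $Q=\mu_{mn}$. Apply $K$
independently to each block, and call the result $\w'$ and its law $Q'$.

By invariance, all block marginals of $Q$ equal $q$, and so those of $Q'$
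equal $q'$. Therefore
\begin{align*}
\D(Q|p^{\otimes n})&=\D(Q|q^{\otimes n})+n\D(q|p),\\
\D(Q'|p^{\otimes n})&=\D(Q'|(q')^{\otimes n})+n\D(q'|p).
\end{align*}
The kernel $K^{\otimes n}$ sends $Q$ to $Q'$ and $q^{\otimes n}$ to
$(q')^{\otimes n}$. The divergence does not increase under a kernel, so
\[
\D(Q'|p^{\otimes n})\le\D(Q|p^{\otimes n})+n\big[\D(q'|p)-\D(q|p)\big]<\infty .
\]
The density of $p_{mn}$ with respect to $p^{\otimes n}$ is a constant multiple
of $e^U$. Hence
\begin{align*}
0\le\D(Q'|p_{mn})\le{}&\D(Q|p_{mn})+n\big[\D(q'|p)-\D(q|p)\big]\\
&+\mathbb E\big[U(\w)-U(\w')\big].
\end{align*}
The expected number of changed blocks is $nt$. By \eqref{admissible} and
Jensen's inequality, the last term is at most $n\omega_m(t)+e_{m,n}$. Also
$\D(Q|p_{mn})=o(n)$, by \eqref{reference} and $I_A(\mu)=0$. Divide by $n$ and
let $n\to\infty$.
\end{proof}

\begin{lemma}\label{sets}
For every $m$ and every Borel set $G\subset M^m$,
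\begin{equation}\label{upper}
\mu_m(G)^{1+c}\le e^{r_m+1}p_m(G).
\end{equation}
If $c<1$, then also
\begin{equation}\label{lower}
p_m(G)\le e^{r_m+1}\mu_m(G)^{1-c}.
\end{equation}
\end{lemma}

\begin{proof}
Put $q=\mu_m$, $p=p_m$ and $f=dq/dp$. For \eqref{upper} we may assume
$t=q(G)>0$. Take $q'=1_{G^c}\,q+tp$, so that $d_{TV}(q,q')\le t$. If $t<1$,
then $q'=(1-t)q(\cdot|G^c)+tp$, and convexity gives
\[
\D(q'|p)\le\int_{G^c}f\log f\,dp-(1-t)\log(1-t)\le\int_{G^c}f\log f\,dp+t .
\]
The final bound is also true for $t=1$. By Jensen's inequality and Lemma
\ref{resample},
\[
t\log\frac t{p(G)}\le\int_Gf\log f\,dp\le t+\omega_m(t).
\]
Dividing by $t$ we get \eqref{upper}.

For \eqref{lower} we may assume $p(G)>0$ and $q(G)<1$. Let $\rho=p(\cdot|G)$
and $q'=(1-t)q+t\rho$, where $0<t<1$. Expanding the logarithms gives
\[
(1-t)\D(q|p)+t\D(\rho|p)=\D(q'|p)+(1-t)\D(q|q')+t\D(\rho|q').
\]
Here $\D(\rho|p)=-\log p(G)$, and $\D(\rho|q')\ge-\log q'(G)$ because
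$\rho(G)=1$. Thus
\[
\D(q'|p)\le\D(q|p)+t\log\frac{q(G)+t}{p(G)} .
\]
As $d_{TV}(q,q')\le t$, Lemma \ref{resample} yields
$p(G)\le e^{r_m}t^{-c}(q(G)+t)$. Letting $t\to0$ shows that $q(G)\neq0$. Now
take $t=q(G)$.
\end{proof}

The last lemma turns inequalities for sets into inequalities for divergences.
It requires no pointwise bound on densities, which matters when $M$ is
infinite.

\begin{lemma}\label{transfer}
Let $0<\theta<1$, $s>1/\theta$ and $b\ge0$. Suppose that two probabilities
satisfy $\alpha(G)\le e^b\beta(G)^\theta$ for all measurable $G$. Then, for
every probability $\rho$,
\[
\D(\rho|\beta)\le s\,\D(\rho|\alpha)+b/\theta+C,
\]
where $C$ depends only on $s$ and $\theta$.
\end{lemma}

\begin{proof}
Clearly $\alpha\ll\beta$. Put $g=d\alpha/d\beta$, $L=e^{b/\theta}$,
$\gamma=\theta/(1-\theta)$ and $u=1/(s-1)$, so that $0<u<\gamma$. The set
$G=\{g>\lambda\}$ satisfies $\beta(G)\le\alpha(G)/\lambda$, and the hypothesis
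gives $\alpha(g>\lambda)\le(L/\lambda)^\gamma$. Integrating this tail bound,
\[
\int\max(g,L)^u\,d\alpha\le L^u\frac\gamma{\gamma-u}.
\]
We may assume $\D(\rho|\alpha)<\infty$. Apply the entropy inequality
$\int\psi\,d\rho\le\D(\rho|\alpha)+\log\int e^\psi d\alpha$ to
$\psi=u\log\max(g,L)\ge0$. We get
\begin{align*}
\D(\rho|\beta)&=\D(\rho|\alpha)+\int\log g\,d\rho\\
&\le\Big(1+\frac1u\Big)\D(\rho|\alpha)+\log L+\frac1u\log\frac\gamma{\gamma-u}.
\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{upper}, Lemma \ref{transfer} applies with $\alpha=\mu_m$,
$\beta=p_m$, $\theta=1/(1+c)$ and $b=r_m+1=o(m)$. For each $s>1+c$ it gives
\[
\D(\eta_m|p_m)\le s\,\D(\eta_m|\mu_m)+o(m).
\]
If $c<1$, then by \eqref{lower} it also applies with $\alpha=p_m$,
$\beta=\mu_m$ and $\theta=1-c$. For each $s>1/(1-c)$ it gives
\[
\D(\eta_m|\mu_m)\le s\,\D(\eta_m|p_m)+o(m).
\]
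Divide by $m$ and use \eqref{reference}. Then let $s$ decrease to its lower
bound and $c$ decrease to $\kappa$.
\end{proof}

The same estimates extend the almost sure formula of \cite{CFL}.

\begin{corollary}\label{pointwise}
Let $\kappa=\kappa(A)<1$, let $\mu$ be an equilibrium probability for $A$, and
let $\eta$ be ergodic with $I=I_A(\eta)<\infty$. For $\eta$-almost every $x$,
all limit points of $\frac1n\log\frac{d\eta_n}{d\mu_n}(x_1,\dots,x_n)$ lie in
$[I/(1+\kappa),\,I/(1-\kappa)]$.
\end{corollary}

\begin{proof}
Take $\kappa<c<1$. The densities $f_n=d\eta_n/dp_n$ and $g_n=d\eta_n/d\mu_n$
exist by \eqref{facts} and \eqref{lower}. For ergodic $\eta$ with
$h^\nu(\eta)>-\infty$, Barron's theorem \cite{Ba} states that
$\frac1n\log(d\eta_n/d\nu^n)\to-h^\nu(\eta)$ almost surely. Hence
$\frac1n\log f_n\to I$ almost surely. Markov's inequality and Lemma \ref{sets}
give
\begin{align*}
\eta_n(f_n\le e^{nt},\ g_n\ge e^{ns})&\le e^{nt-ns(1-c)+o(n)},\\
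\eta_n(f_n\ge e^{nt},\ g_n\le e^{ns})&\le e^{ns-nt/(1+c)+o(n)}.
\end{align*}
Apply the Borel-Cantelli lemma to the first line with $t>I$ and $s>t/(1-c)$,
and to the second with $t<I$ and $s<t/(1+c)$. Let these parameters approach
their bounds, and $c$ approach $\kappa$, along sequences.
\end{proof}

When $M$ is finite, $\mu$ is called \textbf{weak Gibbs} for $A$ if
$\max_w|\log(\mu_n(w)/p_n(w))|=o(n)$. By \eqref{facts}, this is the usual
notion for the potential $A(x)+\log\nu(x_1)$.

\begin{corollary}\label{weak}
If $M$ is finite and $\kappa(A)=0$, every equilibrium probability for $A$ is
weak Gibbs.
\end{corollary}

\begin{proof}
There is $C$ with $p_n(w)\ge e^{-Cn}$ for all $n$ and $w$. For $0<c<1$, Lemma
\ref{sets} with $G=\{w\}$ gives
$|\log(\mu_n(w)/p_n(w))|\le(cCn+r_n+1)/(1-c)$. Divide by $n$, let
$n\to\infty$, and then let $c\to0$.
\end{proof}

\section{Dual potentials and entropy production}\label{secep}

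In \cite{LM} the dual potential is defined by
$A^-=A\circ\hat\sigma^{-1}+W\circ\hat\sigma^{-1}-W$, where $\hat\sigma$ is the
two-sided shift. The involution kernel $W$ is chosen so that $A^-$ depends
only on the past, and $A^-$ is read as a function on $\Omega$ by reversing the
past. Integration against invariant probabilities gives the following
property, which we take as a definition.

\begin{definition}
A continuous function $A^-$ on $\Omega$ is a \textbf{dual potential} of $A$ if
$\int A^-d\eta=\int A\,d\bar\eta$ for all invariant $\eta$. We call $A$
\textbf{symmetric} if it is a dual potential of itself.
\end{definition}

\begin{lemma}
Every continuous potential has a dual potential.
\end{lemma}

\begin{proof}
Choose $n_1<n_2<\cdots$ with $\sum_j\var_{n_j}A<\infty$. Taking successive
differences of the functions $A(x_1\dots x_{n_j}z)$, we write
$A(x)=\sum_jF_j(x_1,\dots,x_{n_j})$ with $F_j$ continuous and
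$\sum_j\|F_j\|<\infty$. Then $A^-(x)=\sum_jF_j(x_{n_j},\dots,x_1)$ is a dual
potential.
\end{proof}

\begin{theorem}\label{ep}
Let $A$ be continuous with $\kappa=\kappa(A)<\infty$, let $A^-$ be a dual
potential, and let $\mu$ be an equilibrium probability for $A$. Put
$e_A(\mu)=\int(A-A^-)\,d\mu$. Then $e_A(\mu)\geq 0$ and
\[
\liminf_n\frac1n\D(\mu_n|\bar\mu_n)\ge\frac{e_A(\mu)}{1+\kappa}.
\]
If $\kappa<1$, then also
\[
\limsup_n\frac1n\D(\mu_n|\bar\mu_n)\le\frac{e_A(\mu)}{1-\kappa}.
\]
In particular, \eqref{production} holds if $\kappa(A)=0$.
\end{theorem}

\begin{proof}
Reversal of words is an involution of $M^n$ preserving $\nu^n$. By
\eqref{facts}, $h^\nu(\bar\mu)=h^\nu(\mu)=P(A)-\int A\,d\mu$. Hence, for every
continuous $A$,
\begin{equation}\label{reverse}
\D(\mu_n|\bar\mu_n)=\D(\bar\mu_n|\mu_n)\qquad\text{and}\qquad
I_A(\bar\mu)=e_A(\mu).
\end{equation}
Apply Theorem \ref{main} with $\eta=\bar\mu$.
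\end{proof}

The next statement is immediate from Theorem \ref{ep} and \eqref{reverse}.

\begin{corollary}\label{zero}
Let $\kappa(A)<1$ and let $\mu$ be an equilibrium probability for $A$. Then
$\frac1n\D(\mu_n|\bar\mu_n)\to0$ if and only if $\bar\mu$ is also an
equilibrium probability for $A$. This is always the case if $A$ is symmetric.
\end{corollary}

\section{Optimality for finite alphabets}\label{secsharp}

From now on $M$ is finite. Let $v_1\ge v_2\ge\dots>0$ tend to $0$, and put
\begin{gather*}
V_n=v_1+\dots+v_n,\qquad\kappa_v=\limsup_n\frac{V_n}{\log n},\\
\K_v=\{A\in C(\Omega)\mid\var_nA\le v_n\text{ for all }n\ge1\}.
\end{gather*}
The set $\K_v$ is a complete metric space for $\|\cdot\|$, and
$\kappa(A)\le\kappa_v$ on it by Proposition \ref{kappa}.

\begin{theorem}\label{sharp}
Suppose that $M$ is finite and $0<\kappa_v\le\infty$. Every $A$ in a residual
subset of $\K_v$ has a unique equilibrium probability $\mu$, which satisfies
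$\bar\mu\ne\mu$, and the following holds for every ergodic $\eta\ne\mu$.
\begin{enumerate}
\item With the convention $1/\infty=0$,
\[
\liminf_n\frac1n\D(\eta_n|\mu_n)=\frac{I_A(\eta)}{1+\kappa_v}.
\]
\item If in addition $nv_n\to\kappa_v$, then
\[
\limsup_n\frac1n\D(\eta_n|\mu_n)=
\begin{cases}I_A(\eta)/(1-\kappa_v)&\text{if }\kappa_v<1,\\
+\infty&\text{if }\kappa_v\ge1.\end{cases}
\]
\end{enumerate}
The same statements hold for $\frac1n\D(\mu_n|\bar\mu_n)$, with $e_A(\mu)>0$
in place of $I_A(\eta)$.
\end{theorem}

We first describe a countable family of rare sets of words which detects every
ergodic $\eta$. Then we show that small perturbations inside $\K_v$ make such
a set much more likely, or much less likely. Baire's theorem completes the
proof.

A \textbf{test} is a triple $T=(a,\phi,\delta)$, where $a\in M$, $\phi$ is a
locally constant function with rational values, and $\delta\in(0,1/4)$ is
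rational. Given $m\ge1/\delta$, put $k=\lfloor\delta m\rfloor$. A word $w$ is
\textbf{marked} (at scale $m$) if
\begin{itemize}
\item its length satisfies $m-2k<|w|\le m$, and $\phi_{|w|}(w)\ge0$;
\item it neither begins nor ends with $a$, and it does not contain $a^k$.
\end{itemize}
Let $H_m\subset M^m$ be the set of words containing a marked word, and let
$L_m=\{a^kwa^k\mid w\in M^{m-2k}\}$. In any sequence, an occurrence of a
marked word is disjoint from every occurrence of $a^k$. It is also longer than
$m-2k$. Hence
\begin{equation}\label{safe}
\text{a marked word never overlaps an occurrence of a word of }L_m.
\end{equation}
Define
\[
J_T(A)=\liminf_m\frac1m\log\frac{p_m^A(L_m)}{p_m^A(H_m)},
\]
where the ratio is $+\infty$ if $H_m$ is empty. Replacing $A$ by $A'$ changes
the ratio by a factor of at most $e^{2m\|A-A'\|}$. So the sets $\{J_T>s\}$ are
open.

\begin{lemma}\label{detect}
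Let $A$ be continuous, $\eta$ ergodic and $0<s<I_A(\eta)$. There is a test $T$
with $J_T(A)>s$ and $\eta_m(H_m)\to1$.
\end{lemma}

\begin{proof}
Take $s<s'<I_A(\eta)$. By \eqref{entropy} there is a normalized Lipschitz $F$
such that $\psi=F-A+P(A)-s'$ has positive $\eta$-integral. As $P(F)=0$, we
have $P(A+\psi)=P(A)-s'$. Approximating $\psi$ uniformly, we find a locally
constant $\phi$ with rational values such that
\[
\int\phi\,d\eta>0\qquad\text{and}\qquad P(A)-P(A+\phi)>s .
\]
Choose $a$ with $\eta_1(a)<1$.

For $w\in H_m$ we have $\phi_m(w)\ge-2k\|\phi\|-C$, where
$C=\sup_n\Delta_n(\phi)<\infty$. This gives the first of the following
inequalities, and the second comes from the definition of $L_m$:
\begin{align*}
Z_m(A)\,p_m(H_m)&\le e^{2k\|\phi\|+C}Z_m(A+\phi),\\
Z_m(A)\,p_m(L_m)&\ge\nu(a)^{2k}e^{-2k\|A\|-\Delta_{m-2k}(A)}Z_{m-2k}(A).
\end{align*}
By \eqref{facts}, $J_T(A)\ge P(A)-P(A+\phi)-O(\delta)$. We fix $\delta$ so
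small that $J_T(A)>s$.

Let $f$ be either $\phi$ or the indicator of $\{x_1\ne a\}$. By Birkhoff's
theorem, for $\eta$-almost every $x$,
\[
\max_{0\le i<j\le m}\Big|S_{j-i}f(\sigma^ix)-(j-i)\int f\,d\eta\Big|=o(m).
\]
So for large $m$ the word $x_1\dots x_m$ does not contain $a^k$, and all its
subwords $w$ of length at least $m/2$ satisfy $\phi_{|w|}(w)\ge0$. Deleting
its initial and final runs of the letter $a$ leaves a marked word. Thus
$\eta_m(H_m)\to1$.
\end{proof}

Let $\K_v^\circ$ be the set of locally constant $A$ with $\var_nA<v_n$ for all
$n$. It is dense in $\K_v$, since $A\in\K_v$ is approximated by the functions
$(1-1/j)A(x_1\dots x_jz)$.

We now describe the perturbations. Fix $A\in\K_v^\circ$ and a test $T$. Take
integers $N>m$ and numbers $u_1\ge u_2\ge\dots\ge0$ such that
\begin{equation}\label{weights}
u_j\le v_{\max(j,m)}\ \text{ for all }j,\qquad u_j=0\ \text{ for }N<j\le\infty .
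\end{equation}
Let $\tau(x)\le\infty$ be the least $j$ such that $x_1\dots x_j$ contains a
marked word at scale $m$, and put
\[
B(x)=u_{\tau(x)}.
\]
Then $B$ is locally constant and $0\le B\le v_m$. If two points share their
first $n$ letters, their values of $\tau$ are equal or both exceed $n$. Hence
$\var_nB\le v_{\max(n,m)}$. Only finitely many $\var_nA$ are nonzero, and they
are strictly below $v_n$. So $A\pm B\in\K_v$ once $m$ is large, whatever the
choice of $N$ and $(u_j)$.

Let $\xi$ be a configuration on $\mathbb Z\setminus[1,m]$. For $w\in M^m$, let
$w\xi\in M^{\mathbb Z}$ be its completion by $w$. Write
$B^{(i)}(x)=B(x_ix_{i+1}\dots)$ and consider the finite sum
\[
E(w,\xi)=\sum_{i\in\mathbb Z}\big[B^{(i)}(w\xi)-B^{(i)}(a^m\xi)\big].
\]
Let $R(\xi)\le\infty$ be the least $\ell\ge1$ such that $\xi$ has a marked
word inside $[1-\ell,0]$ or inside $[m+1,m+\ell]$.

\begin{lemma}\label{energy}
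The function $E$ has the following properties.
\begin{enumerate}
\item $E(w,\xi)\ge0$, with equality if no marked word of $w\xi$ meets $[1,m]$.
In particular $E(w,\xi)=0$ for $w\in L_m$.
\item $E(w,\xi)\le mu_1+\sum_{j\ge1}u_j$.
\item If $w\in H_m$ and $0\le\ell<R(\xi)$, then
$E(w,\xi)\ge\sum_{j=1}^\ell(u_{j+m}-u_{j+m+\ell})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{safe}, the marked occurrences in $a^m\xi$ are exactly those of
$w\xi$ that do not meet $[1,m]$. As $(u_j)$ is nonincreasing, every term of
$E$ is nonnegative, and item 1 follows.

The terms with $i>m$ vanish, and those with $1\le i\le m$ are at most $u_1$.
Let $i=1-j$ with $j\ge1$. If this term is nonzero, then the first marked word
completed in $w\xi$, reading from site $i$, meets $[1,m]$. So $\tau>j$ and the
term is at most $u_j$. This proves item 2.

For item 3, read from site $1-j$, where $1\le j\le\ell$. In $w\xi$ we have
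$\tau\le j+m$, while in $a^m\xi$ we have $\tau>j+m+\ell$.
\end{proof}

A locally constant potential has a unique equilibrium probability, and its
invariant extension to $M^{\mathbb Z}$ is a Gibbs state \cite{Ru}. This means
that the conditional law of $x_1\dots x_m$ given $\xi$ is proportional to
$\nu^m(w)$ times the exponential of the sum, at $w\xi$, of the translates of
the potential that involve $[1,m]$. Let $\mu$ denote this extension for the
potential $A\pm B$. The contribution of $A$ to the sum is $A_m(w)$, up to an
error bounded in terms of $A$ alone. With $p=p_m^A$ and
$Y(\xi)=\sum_wp(w)e^{\pm E(w,\xi)}$, we obtain
\begin{equation}\label{dlr}
C^{-1}\frac{p(w)e^{\pm E(w,\xi)}}{Y(\xi)}\le\mu(w|\xi)
\le C\,\frac{p(w)e^{\pm E(w,\xi)}}{Y(\xi)},
\end{equation}
where $C$ depends only on $A$. In the next two proofs we write
$\varepsilon=\mu_m(H_m)$. The probability that a marked word starts at a given
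site is at most $\varepsilon$.

\begin{lemma}\label{reward}
Let $A\in\K_v^\circ$, $0<s<J_T(A)$ and $0<c<\kappa_v$. For infinitely many $m$
there is $B$ as above such that the equilibrium probability $\mu$ of $A+B$
satisfies, for all $w\in M^m$,
\[
\mu_m(w)\ge\frac{p_m^A(w)}{2C^2}\exp\Big(\frac{cs}{1+c}\,m\,1_{H_m}(w)\Big).
\]
\end{lemma}

\begin{proof}
Fix $c<c'<\kappa_v$ and let $N\to\infty$ through integers with
$V_N\ge c'\log N$. Put $m=\lfloor(1+c)(\log N)/s\rfloor$. Since $V_m=o(m)$, for
large $N$ we have $N>m$ and $\lambda:=c\log N/(V_N-V_m)\le1$. Take
$u_j=\lambda v_{\max(j,m)}$ for $j\le N$. Then \eqref{weights} holds and
$\sum_{j>m}u_j=c\log N$.

By Lemma \ref{energy}, $Y\ge1$ and $E\le2mv_m+c\log N$. So \eqref{dlr} gives
\[
N\varepsilon\le Ce^{2mv_m}N^{1+c}p(H_m)\le Ce^{2mv_m+s(m+1)}p(H_m),
\]
which tends to $0$ because $s<J_T(A)$. Let $\mathcal E$ be the event that
$[1-N,m+N]$ contains no marked word. For large $N$ we have
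$\mu(\mathcal E)\ge1-3N\varepsilon\ge1/2$.

If $w\xi\in\mathcal E$, then $E(w,\xi)=0$ and $R(\xi)>N$. The upper bound in
\eqref{dlr} therefore gives
\[
\mu(\mathcal E|\xi)\le C\,1_{\{R>N\}}(\xi)/Y(\xi).
\]
When $R(\xi)>N$, items 1 and 3 of Lemma \ref{energy}, with $\ell=N$, show that
$E(w,\xi)\ge1_{H_m}(w)\,c\log N$ for every $w$. The lower bound in \eqref{dlr}
now yields
\[
\mu(w|\xi)\ge C^{-2}p(w)\,N^{c1_{H_m}(w)}\mu(\mathcal E|\xi).
\]
Integrate in $\xi$ and use $\log N\ge sm/(1+c)$.
\end{proof}

\begin{lemma}\label{penalty}
Let $A\in\K_v^\circ$, $0<s<J_T(A)$ and $0<c<1$. Suppose that $nv_n\ge c$ for
all large $n$. For all large $m$ there is $B$ as above such that the
equilibrium probability $\mu$ of $A-B$ satisfies
$\mu_m(H_m)<e^{-sm/(1-c)}$.
\end{lemma}

\begin{proof}
Take $N=\lceil e^{sm/(1-c)}\rceil$ and $u_j=c/\max(j,m)$ for $j\le N$. For
large $m$ we have $N>m$, and \eqref{weights} holds. For $w\in H_m$, item 3 of
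Lemma \ref{energy} with $\ell=\min(R-1,N-m)$ gives
\[
E(w,\xi)\ge c\log\frac{\ell+m+1}{m+1}-1\ge c\log\frac{\min(R,N)}{m+1}-1 .
\]
By item 1, $Y\ge p(L_m)$. It follows from \eqref{dlr} that
\begin{equation}\label{selfbound}
\varepsilon\le Ce(m+1)\frac{p(H_m)}{p(L_m)}\Big(\int R^{-c}d\mu+N^{-c}\Big).
\end{equation}
Since $\mu(R\le y)\le2y\varepsilon$ for all $y>0$,
\[
\int R^{-c}d\mu\le\int_0^\infty\min(1,2\varepsilon t^{-1/c})\,dt
=\frac{(2\varepsilon)^c}{1-c}.
\]
Suppose that $\varepsilon\ge e^{-sm/(1-c)}$. Then $N^{-c}\le\varepsilon^c$, and
\eqref{selfbound} gives
\[
e^{-sm}\le\varepsilon^{1-c}\le C'm\,\frac{p(H_m)}{p(L_m)},
\]
with $C'$ depending only on $A$ and $c$. For large $m$ this contradicts
$s<J_T(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Fix a metric for the weak* topology. For each $n$, consider the potentials in
$\K_v$ whose set of equilibrium probabilities has diameter less than $1/n$.
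They form an open set, by the closed graph property, and this set contains
$\K_v^\circ$. So uniqueness holds on a residual set.

The potentials having no equilibrium probability with $\mu=\bar\mu$ also form
an open set. We check that it is dense. If $A\in\K_v^\circ$ has $\mu=\bar\mu$,
then Theorem \ref{main} gives $I_A(\zeta)=I_A(\bar\zeta)$, hence
$\int A\,d\zeta=\int A\,d\bar\zeta$, for every invariant $\zeta$. Name two
letters $0$ and $1$, and let $\zeta$ be the invariant probability on the
periodic orbit of $001011$. Then $\zeta\ne\bar\zeta$, so some locally constant
$\psi$ has different integrals for these two probabilities. For small $t\ne0$,
the potential $A+t\psi$ lies in $\K_v^\circ$ and also has different integrals.
Its equilibrium probability is therefore not reversible.

Now take a test $T$, rationals $s>0$ and $0<c<\kappa_v$, and an integer
$n\ge1/\delta$. Let $\mathcal O^+$ be the set of $A\in\K_v$ for which there is
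$m\ge n$ such that every equilibrium probability $\mu$ of $A$ satisfies
\begin{equation}\label{plus}
\frac1m\log\frac{\mu_m(w)}{p_m^A(w)}>\frac{cs}{1+c}1_{H_m}(w)-\frac1n
\qquad\text{for all }w\in M^m.
\end{equation}
Under the hypothesis of item 2, and for $c<1$, define $\mathcal O^-$ in the
same way with the condition
\begin{equation}\label{minus}
\mu_m(H_m)<e^{-sm/(1-c)}.
\end{equation}
Both sets are open, by the closed graph property. In Lemmas \ref{reward} and
\ref{penalty} we have $\|B\|\le v_m\to0$ and
$|\log(p_m^{A+B}/p_m^A)|\le2mv_m$. So these lemmas show that the closure of
$\mathcal O^\pm$ contains $\K_v^\circ\cap\{J_T>s\}$. It then contains the open
subset $\K_v\cap\{J_T>s\}$ of $\K_v$. Consequently
$(\K_v\cap\{J_T>s\})\setminus\mathcal O^\pm$ is nowhere dense. There are
countably many choices of $(T,s,c,n)$. We remove all these nowhere dense sets
from the residual set on which $\mu$ is unique and not reversible.

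Let $A$ belong to what remains, and let $\eta\ne\mu$ be ergodic. Then
$0<I_A(\eta)<\infty$. Take rationals $0<s<I_A(\eta)$ and $0<c<\kappa_v$, and a
test $T$ from Lemma \ref{detect}. For every large $n$ there is $m\ge n$
satisfying \eqref{plus}, and for this $m$
\[
\frac1m\D(\eta_m|\mu_m)\le\frac1m\D(\eta_m|p_m)
-\frac{cs}{1+c}\,\eta_m(H_m)+\frac1n .
\]
By \eqref{reference}, the lower limit is at most $I_A(\eta)-cs/(1+c)$. Let
$s\uparrow I_A(\eta)$ and $c\uparrow\kappa_v$. This proves one inequality in
item 1. The other follows from Theorem \ref{main}, and is trivial if
$\kappa_v=\infty$.

For item 2 take $c<\min(\kappa_v,1)$. Then \eqref{minus} holds for infinitely
many $m$. Passing to the partition $\{H_m,H_m^c\}$ gives
\[
\D(\eta_m|\mu_m)\ge\eta_m(H_m)\log\frac1{\mu_m(H_m)}-\log2 .
\]
So the upper limit is at least $s/(1-c)$. Let $s\uparrow I_A(\eta)$ and
$c\uparrow\min(\kappa_v,1)$, and use Theorem \ref{main} when $\kappa_v<1$.

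Finally, $\mu$ is ergodic because it is the unique equilibrium probability.
Hence $\bar\mu$ is ergodic. The last assertion follows from \eqref{reverse} by
taking $\eta=\bar\mu$.
\end{proof}

\begin{corollary}\label{threshold}
Let $M$ be finite and let $v_1\ge v_2\ge\dots>0$ tend to $0$. The following
are equivalent.
\begin{enumerate}
\item $v_1+\dots+v_n=o(\log n)$.
\item Every equilibrium probability of every $A\in\K_v$ is weak Gibbs.
\item Formula \eqref{gain} holds for every equilibrium probability of every
$A\in\K_v$.
\item Formula \eqref{production} holds for every equilibrium probability of
every $A\in\K_v$.
\end{enumerate}
Moreover, item 1 implies items 3 and 4 for every compact alphabet.
\end{corollary}

\begin{proof}
Item 1 implies item 2 by Proposition \ref{kappa} and Corollary \ref{weak}.
Item 2 implies item 3 by \eqref{reference}, and item 3 implies item 4 by
\eqref{reverse}. If item 1 fails, then $\kappa_v>0$, and item 4 fails by
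Theorem \ref{sharp}. The last claim follows from Proposition \ref{kappa} and
Theorems \ref{main} and \ref{ep}.
\end{proof}

\section{Appendix: Two examples}

The first example shows that the space $\{\kappa=0\}$ is larger than the span
of the Bowen and the extensible potentials, even modulo coboundaries.

\begin{example}\label{exlarger}
Let $M=\{0,1\}$ and $v_n=1/(n\log(n+1))$, with $v_\infty=0$. Put
$A(x)=v_{\ell(x)}$, where $\ell(x)$ is the position of the first $1$ in $x$.
Then $\var_nA\le v_n$, so $\kappa(A)=0$. Let $\zeta^{(n)}$ be the invariant
probability on the periodic orbit of $0^{n-1}1$, and consider the linear
functionals
\[
\Lambda_n(F)=n\Big(\int F\,d\zeta^{(n)}-F(0^\infty)\Big).
\]
We have $|\Lambda_n(F)|\le\Delta_{n-1}(F)+2\|F\|$, which is bounded under
Bowen's condition. If $F$ is extensible, changing one letter changes $F_{nj}$
by at most $\epsilon_1+2\|F\|$, with $\epsilon_1$ as in the proof of
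Proposition \ref{kappa}. Comparing $(0^{n-1}1)^j$ with $0^{nj}$ and letting
$j\to\infty$, we see that $\Lambda_n(F)$ is again bounded. It is zero if all
invariant integrals of $F$ coincide. But $\Lambda_n(A)=V_n\to\infty$, so $A$
is not a sum of potentials of these three kinds.
\end{example}

The second example shows that Corollary \ref{zero} fails at $\kappa=1$. It is
a variant of the double Hofbauer potential of \cite{CL}.

\begin{example}\label{exsym}
Let $M=\mathbb Z/3\mathbb Z$ with $\nu$ uniform. Put
$v_k=\frac1k+\frac2{k\log k}$ for $k\ge2$ and $v_\infty=0$. Then
$V_k=\log k+2\log\log k+O(1)$, and we can choose $v_1\ge v_2$ so large that
$3\sum_ke^{-V_k}\le1$. Let $\ell(x)\in[1,\infty]$ be the length of the initial
run of equal increments $x_{i+1}-x_i$, and put $A(x)=-v_{\ell(x)}$. For $n\ge2$
we have $\var_nA\le v_{n-1}$, so $\kappa(A)\le1$.

The event $\{\ell\ge k\}$ says that $x_1,\dots,x_{k+1}$ is an arithmetic
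progression, and this property is preserved by reversal. Hence $\ell$ has the
same law under $\eta$ and $\bar\eta$, and $A$ is symmetric.

A word $w\in M^n$ is determined by the first $n$ increments of $wz$. Split
these into maximal runs. A run of length $k$ contributes $-V_k$ to $A_n(w)$,
except for the last run, whose contribution is at most $0$. Therefore
\[
3^nZ_n(A)\le3\sum_{j=0}^{n-1}\ \sum_{r\ge0}\ \sum_{k_1+\dots+k_r=j}\
\prod_{i=1}^r3e^{-V_{k_i}}\le3n .
\]
The last step holds because, for each $j$, the inner double sum is the
probability that a possibly terminating renewal process visits $j$. Thus
$P(A)\le-\log3$.

Let $\mu$ be the invariant probability on the periodic orbit of $012$. It has
$\int A\,d\mu=0$ and $h^\nu(\mu)=-\log3$, so it is an equilibrium probability.
As $\mu_2$ and $\bar\mu_2$ are mutually singular,
$\D(\mu_n|\bar\mu_n)=+\infty$ for all $n\ge2$. By Corollary \ref{zero},
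$\kappa(A)=1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ACR} D. Aguiar, L. Cioletti and R. Ruviaro, A variational principle
for the specific entropy for symbolic systems with uncountable alphabets,
Math. Nachr. 291 (2018); arXiv:1707.01762.

\bibitem{BLT} A. Baraviera, A. O. Lopes and Ph. Thieullen, A large deviation
principle for the equilibrium states of H\"older potentials: the zero
temperature case, Stoch. Dyn. 6 (2006).

\bibitem{Ba} A. R. Barron, The strong ergodic theorem for densities:
generalized Shannon-McMillan-Breiman theorem, Ann. Probab. 13 (1985).

\bibitem{Bo} R. Bowen, Some systems with unique equilibrium states, Math.
Systems Theory 8 (1974).

\bibitem{BS} R. Burton and J. E. Steif, Non-uniqueness of measures of maximal
entropy for subshifts of finite type, Ergodic Theory Dynam. Systems 14 (1994).

\bibitem{CFL} J.-R. Chazottes, E. Floriani and R. Lima, Relative entropy and
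identification of Gibbs measures in dynamical systems, J. Stat. Phys. 90
(1998).

\bibitem{CL} L. Cioletti and A. O. Lopes, Phase transitions in one-dimensional
translation invariant systems: a Ruelle operator approach, J. Stat. Phys. 159
(2015).

\bibitem{Ge} H.-O. Georgii, Gibbs Measures and Phase Transitions, 2nd ed., De
Gruyter, 2011.

\bibitem{Ho} F. Hofbauer, Examples for the nonuniqueness of the equilibrium
state, Trans. Amer. Math. Soc. 228 (1977).

\bibitem{JQQ} D.-Q. Jiang, M. Qian and M.-P. Qian, Entropy production and
information gain in Axiom-A systems, Comm. Math. Phys. 214 (2000).

\bibitem{KLR} C. K\"ulske, A. Le Ny and F. Redig, Relative entropy and
variational properties of generalized Gibbsian measures, Ann. Probab. 32
(2004).

\bibitem{LM} A. O. Lopes and J. K. Mengue, On information gain,
Kullback-Leibler divergence, entropy production and the involution kernel,
arXiv:2003.02030.

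\bibitem{LMMS} A. O. Lopes, J. K. Mengue, J. Mohr and R. R. Souza, Entropy and
variational principle for one-dimensional lattice systems with a general a
priori probability: positive and zero temperature, Ergodic Theory Dynam.
Systems 35 (2015).

\bibitem{MV} M. Makhmudov and E. Verbitskiy, Gibbs properties of equilibrium
states, arXiv:2503.15263.

\bibitem{Pa} R. Pavlov, On non-uniform specification and uniqueness of the
equilibrium state in expansive systems, arXiv:1702.02870.

\bibitem{PS} C.-E. Pfister and W. G. Sullivan, Weak Gibbs and equilibrium
measures for shift spaces, arXiv:1901.11488.

\bibitem{Ra} A. Ranu, Failure of the Gibbs inequality for continuous
potentials, arXiv:2601.19058.

\bibitem{Ru} D. Ruelle, Thermodynamic Formalism, 2nd ed., Cambridge University
Press, 2004.

\bibitem{Sh} P. C. Shields, Two divergence-rate counterexamples, J. Theoret.
Probab. 6 (1993).

\bibitem{Ve} E. Verbitskiy, Continuous eigenfunctions of the Ruelle operator,
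arXiv:2612.48256.

\end{thebibliography}

\end{document}
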